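# The Exact Reach of Convex Kronecker-Seuret Synthesis for Linear Time-Delay Systems: A Numerical Range Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Zheng, Wang and Xiao reduce dissipative state feedback design for retarded linear systems with pointwise and distributed delays to convex programs. They use a slack variable whose blocks are scalar multiples of one matrix. The programs can be improved by adding integral kernels and tuning the scalars, and we determine exactly where this improvement ends.

On a fixed delay grid, feasibility is equivalent to a frequency-domain inequality with one scalar multiplier. If the horizon of the functional may also be lengthened, the memoryless program is feasible for some $\mathcal L^2$ gain if and only if some feedback places the *numerical range* of the characteristic matrix, in some inner product, in the open left half-plane. For plants with undelayed input, the program for controllers with delays obeys a similar criterion in which the controller does not appear. It therefore stabilizes only plants that memoryless high-gain feedback already stabilizes.

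For second-order examples we compute the exact delay margins of both programs. They can be an arbitrarily small fraction of the true margins. We also prove that the required horizon cannot be bounded in terms of the dimension, the delays and the size of the coefficients.

## 1. Introduction and Review

Controller design with a Krasovskiĭ functional (KF) leads to bilinear matrix inequalities. For systems with finitely many pointwise delays and square-integrable distributed delays, Feng et al. [1] derive such inequalities through the Kronecker-Seuret decomposition (KSD), which admits arbitrary weakly differentiable kernels in the KF. We call their Theorems 1 and 3 the *bilinear tests*. Their Theorems 2 and 4, the *convex tests*, come from a slack variable with tuning scalars. Both iterative algorithms in [1] start from a solution of a convex test, so these tests decide which plants the package can treat. It is observed in [1, Appendix F] that kernels can be added without limit to improve feasibility. We ask what can be reached in this way.

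**Krasovskiĭ Functionals/Analysis:** Polynomial KFs are nonconservative for stability analysis [2]. For one delay, the Bessel-Legendre hierarchy [3] certifies every stable system at some finite order [4]. These converse theorems concern a given closed loop and impose no structure on a slack variable.

**Slack Variables/Synthesis:** Making slack matrices proportional is a standard step in descriptor and projection methods [5–7]. For nominal delay-free stabilization it loses nothing once the scalar is tuned [8]. Obstructions to convexification with structured gains are studied in [9]. For delay systems, we know of no earlier description of the plants for which tuning succeeds.

**Operator Inequalities/Synthesis:** The dual method in [10] uses an operator change of variables, and our lower bounds do not apply to it. The operator projection lemma in [11] gives sufficient conditions.

**Multipliers/Frequency Domain:** A tuned slack variable plays the role of the central polynomial in [12]. Convex families of stable polynomials admit a common positive real multiplier if its order is unrestricted [13, 14]. A multiplier of the same degree need not exist, even for interval families [15]. We adapt these ideas to matrix functions with delays.

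Our main finding is that the bilinear tests are governed by the spectrum, whereas the convex tests are governed by the numerical range. Section 2 introduces this concept, and Section 3 restates the tests. Sections 4 and 5 give the exact criteria. Section 6 derives lower bounds on the loss of delay margin, the loss of gain and the required horizon. Two longer proofs are placed in the appendices.

**Notation.** We write $\overline{\mathbb C}_+=\{s:\Re s\ge0\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\mathcal L^2$ norm. Real quadratic forms are extended to complex vectors as Hermitian forms, and real subspaces are complexified when needed. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Motivating Example and the Numerical Range Concept

### 2.1. Motivating Example

Consider

$$\dot x_1(t)=x_1(t)+u(t-r),\qquad \dot x_2(t)=-kx_2(t)-kx_2(t-r),\qquad k>0. \tag{1}$$

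The second equation is decoupled and stable for every delay. The first can be stabilized by $u=-gx_1$ whenever $r<1$. The characteristic functions are

$$\delta_1(s)=s-1+ge^{-rs},\qquad \delta_2(s)=s+k+ke^{-rs}. \tag{2}$$

We will see that the tuning scalars define one function $a(s)$, and that the convex test forces $\Re(\bar a\delta_i)>0$ on $\overline{\mathbb C}_+$ for both $i$. Every convex combination of $\delta_1$ and $\delta_2$ must then be stable. This restricts the delay to $r<\pi/\sqrt k$, whichever kernels are used.

### 2.2. Numerical Range of Matrix-Valued Functions

A *grid* is a sequence $0=r_0<\dots<r_\nu=h$, with *horizon* $h$ and intervals $\mathcal I_i=[-r_i,-r_{i-1}]$. A *symbol* on the grid is a function

$$M(s)=\sum_{i=0}^\nu M_ie^{-r_is}+\int_{-h}^0\widetilde M(\tau)e^{s\tau}d\tau$$

with real matrices $M_i$ and a real $\mathcal L^2$ kernel. It acts on histories by

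$$M[x_t]=\sum_iM_ix(t-r_i)+\int_{-h}^0\widetilde M(\tau)x(t+\tau)\,d\tau.$$

To *pad* a grid is to add points, possibly beyond $h$, with zero coefficients. This changes no symbol.

Let $\Delta(s)=sI-M(s)$ with $M$ square. The equation $\dot x=M[x_t]$ is exponentially stable exactly when $\det\Delta$ has no zero in $\overline{\mathbb C}_+$ [16]. For real $W\succ0$, define the numerical range, as for matrix polynomials [17], by

$$\mathcal N_W(\Delta)=\{s\in\mathbb C:\ v^*W\Delta(s)v=0\text{ for some }v\in\mathbb C^n\setminus\{0\}\}.$$

It contains the spectrum. The next proposition adapts the phase-averaging construction of [13].

**Proposition 1.** *The set $\mathcal N_W(\Delta)$ avoids $\overline{\mathbb C}_+$ if and only if there are $c>0$ and a scalar symbol $\alpha$ on a padded grid such that $a(s)=s+\alpha(s)$ satisfies*

$$\Re\big[\overline{a(s)}\,v^*W\Delta(s)v\big]\ge c(1+|s|^2)|v|^2,\qquad s\in\overline{\mathbb C}_+,\ v\in\mathbb C^n. \tag{3}$$

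*Proof.* Inequality (3) clearly excludes $\overline{\mathbb C}_+$ from the numerical range.

Conversely, let $\delta(s,v)=v^*W\Delta(s)v/(s+1)$ on the sphere $v^*Wv=1$. The set $\overline{\mathbb C}_+\cup\{\infty\}$ is a closed disc. On its product with the sphere, $\delta$ is continuous and nonzero, and $\delta(\infty,v)=1$. Hence $\delta$ has a continuous logarithm that vanishes at $s=\infty$. Let $\vartheta=\Im\log\delta$.

For fixed $s$, the values of $\delta(s,\cdot)$ form a compact convex set by the Toeplitz-Hausdorff theorem. This set omits $0$, and the sphere is connected. Therefore $\max_v\vartheta-\min_v\vartheta<\pi$.

Let $\vartheta_0(\omega)$ be the mean of this maximum and minimum at $s=\mathrm j\omega$. It is continuous and vanishes at infinity. It is odd because $\delta(\bar s,\bar v)=\overline{\delta(s,v)}$. By compactness, there is $\theta>0$ with

$$|\vartheta(\mathrm j\omega,v)-\vartheta_0(\omega)|\le\pi/2-2\theta\qquad\text{for all }\omega,v.$$

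The map $s\mapsto1/(s+1)$ sends the extended imaginary axis onto a circle symmetric about $\mathbb R$. Fejér's theorem gives a real polynomial $p$ such that $\Im p(1/(\mathrm j\omega+1))$ is uniformly within $\theta$ of $\vartheta_0(\omega)$. Subtracting a real constant, assume $p(0)=0$. By the maximum principle,

$$\big|\vartheta(s,v)-\Im p(1/(s+1))\big|\le\pi/2-\theta\quad\text{on }\overline{\mathbb C}_+.$$

Thus $b(s)=\exp p(1/(s+1))$ satisfies $\Re(\bar b\delta)\ge c$.

Truncating the exponential series approximates $b$ uniformly on $\overline{\mathbb C}_+$ by a finite sum $1+\sum_{l\ge1}c_l(s+1)^{-l}$. After multiplication by $s+1$, this sum equals $s+1+c_1$ plus the Laplace transform of an exponentially decaying function. Truncating that function at a large horizon gives $a=s+\alpha$ with $a/(s+1)$ uniformly as close to $b$ as desired. This proves (3). ∎

## 3. Problem Formulation via KSD

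### 3.1. System Equations

The plant in [1, Eq. (18)] is

$$\dot x=A[x_t]+B[u_t]+D_1w,\qquad z=C[x_t]+\mathfrak B[u_t]+D_2w,\qquad x(t)\in\mathbb R^n, \tag{4}$$

where $A,B,C,\mathfrak B$ are symbols. In the *memoryless problem*, $u=Kx$ with $K$ constant. In the *delayed problem*, $B=B_0$ and $\mathfrak B=\mathfrak B_0$ are constant and $u=K[x_t]$ with $K$ a symbol. In both cases put

$$A_K=A+BK,\qquad C_K=C+\mathfrak BK,\qquad\Delta_K(s)=sI-A_K(s).$$

The supply rate $\mathcal S(z,w)$ is any quadratic form admitted in [1, Eq. (37)]. All of these satisfy $\mathcal S(z,0)\le0$. The $\mathcal L^2$ gain corresponds to $\mathcal S_\gamma=\gamma|w|^2-\gamma^{-1}|z|^2$.

### 3.2. The Bilinear and Convex Tests

A KSD specifies finite-dimensional spaces $\mathcal F\subseteq\mathcal G\subset\mathcal L^2(-h,0)$, each a direct sum over the intervals $\mathcal I_i$. They are spanned by the functions $\boldsymbol f_i$ and $\boldsymbol g_i$ of [1], respectively. The elements of $\mathcal F$ are piecewise $\mathcal W^{1,2}$. The space $\mathcal G$ contains their piecewise derivatives and all kernel entries of the plant and controller.

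The matrix inequalities of [1] are quadratic forms in

$$\zeta=(y,x_0,\dots,x_\nu,\varphi,w),\qquad\varphi\in\mathcal G^n.$$

Along a trajectory, $y=\dot x(t)$, $x_i=x(t-r_i)$, and $\varphi$ is the orthogonal projection of $x_t$ onto $\mathcal G^n$. The vectors $\boldsymbol\xi,\boldsymbol e$ of [1, Eq. (31)] are orthonormal coordinates of $\varphi$. We write $M[\zeta]=\sum M_ix_i+\int\widetilde M\varphi$.

For an orthonormal basis $(f_l)$ of $\mathcal F$, put

$$\eta=\Big(x_0,\ \big(\textstyle\int f_l\varphi\big)_l\Big),\qquad
\dot\eta=\Big(y,\ \big(\textstyle\sum_i[f_l(-r_{i-1})x_{i-1}-f_l(-r_i)x_i]-\int f_l'\varphi\big)_l\Big),$$

where the endpoint values in the $i$th summand are taken from within $\mathcal I_i$. The KF is

$$V(x_t)=\eta^\top P\eta+\sum_{i=1}^\nu\int_{\mathcal I_i}x^\top(t+\tau)[Q_i+(\tau+r_i)R_i]x(t+\tau)\,d\tau .$$

The positivity conditions [1, (38a)–(38b)] say that

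$$Q_i,R_i\succ0,\qquad\eta^\top P\eta+\sum_i\int_{\mathcal I_i}\varphi^\top Q_i\varphi>0\quad\text{for }0\ne(x_0,\varphi)\in\mathbb R^n\times\mathcal F^n. \tag{5}$$

By Bessel's inequality they imply $V\ge0$. Whenever $R_i\succ0$, the same inequality gives $\dot V\le\mathcal D(\zeta)$, where

$$\mathcal D(\zeta)=2\eta^\top P\dot\eta+\sum_{i=1}^\nu\Big[x_{i-1}^\top\big(Q_i+(r_i-r_{i-1})R_i\big)x_{i-1}-x_i^\top Q_ix_i-\int_{\mathcal I_i}\varphi^\top R_i\varphi\Big].$$

Let $z=C_K[\zeta]+D_2w$. After a Schur complement, the **bilinear test** consists of (5) and

$$\mathcal D(\zeta)<\mathcal S(z,w)\quad\text{for all }\zeta\ne0\text{ with }y=A_K[\zeta]+D_1w. \tag{6}$$

After the congruence with $W=X^{-1}$ in [1, Appendix E], the **convex test** consists of (5) and

$$\mathcal D(\zeta)<\mathcal S(z,w)+2\big(y+\alpha[\zeta]\big)^\top W\big(y-A_K[\zeta]-D_1w\big)\quad\text{for all }\zeta\ne0. \tag{7}$$

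This is [1, Eq. (E.6)], and its $y$-block forces $W\succ0$. The tuning scalars multiply $x_0,\dots,x_\nu$ and the coordinates of $\varphi$. They are therefore exactly the coefficients of a scalar symbol $\alpha$ with kernel in $\mathcal G$.

**Definition 1.** A test is *attainable* on a grid if it is feasible for some KSD on that grid and, for a convex test, some tuning scalars. It *reaches* a plant if it is attainable on some padded grid with $\mathcal S=\mathcal S_\gamma$ for some $\gamma>0$.

## 4. Exact Criteria for Convex Controller Design

### 4.1. A Converse Lemma

Let $\zeta_s(v,w)=\big(sv,(e^{-r_is}v)_{i=0}^\nu,e^{s\tau}v,w\big)$.

**Lemma 1.** *Fix a grid. Let $q$ be a real quadratic form in $y,x_0,\dots,x_\nu,w$ and $L\varphi=\int\widetilde L\varphi$, where $\widetilde L$ is an $\mathcal L^2$ matrix. Assume that:*

1. *for some $\varepsilon>0$ and all $\omega\in\mathbb R$, $v$, $w$,* $\ q(\zeta_{\mathrm j\omega}(v,w))\ge\varepsilon\big((1+\omega^2)|v|^2+|w|^2\big)$;
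2. *with $w=0$, we have $q\le0$ along all solutions of some exponentially stable equation $\dot x=M[x_t]$.*

*Then there are a KSD on this grid and $P,Q_i,R_i$ satisfying (5) such that $\mathcal D(\zeta)<q(\zeta)$ for all $\zeta\ne0$. The space $\mathcal G$ contains the entries of $\widetilde L$ and can be made to contain any other finite set of $\mathcal L^2$ functions.*

The proof is in Appendix A. Its first consequence is in the spirit of [2, 4] and serves as our benchmark.

**Corollary 1.** *Suppose that $K$ is stabilizing and that $T=C_K\Delta_K^{-1}D_1+D_2$ satisfies*

$$\mathcal S(T(\mathrm j\omega)w,w)\ge c|w|^2\qquad\text{for all }\omega,w. \tag{8}$$

*Then the bilinear test is attainable on the given grid.*

*Proof.* Put $e=\Delta_K(\mathrm j\omega)v-D_1w$. Stability gives $(1+|\omega|)|v|\le C(|w|+|e|)$, and (8) gives $\mathcal S(C_Kv+D_2w,w)\ge\frac c2|w|^2-C|e|^2$. Hence, for large $\lambda$, Lemma 1 applies to

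$$q=\mathcal S+\lambda\,|y-A_K[\zeta]-D_1w|^2$$

with $M=A_K$. This yields (6). ∎

### 4.2. Main Results

**Theorem 1.** *In either problem, fix a grid, a supply rate, a controller $K$, a matrix $W\succ0$ and a scalar symbol $\alpha$ on the grid. Put $a(s)=s+\alpha(s)$. Then (5) and (7) hold for some KSD and some $P,Q_i,R_i$ if and only if there is $\varepsilon>0$ such that*

$$2\Re\big[\overline{a(s)}\,v^*W(\Delta_K(s)v-D_1w)\big]+\mathcal S\big(C_K(s)v+D_2w,w\big)\ge\varepsilon\big((1+|s|^2)|v|^2+|w|^2\big) \tag{9}$$

*for all $s\in\overline{\mathbb C}_+$ and all complex $v,w$.*

*Proof.* Let $q$ be the right side of (7). The left side of (9) is $q(\zeta_s(v,w))$.

Assume (5) and (7). Since the space of $\zeta$ is finite-dimensional, $q-\mathcal D\ge\varepsilon(|y|^2+|x_0|^2+|w|^2)$ for some $\varepsilon>0$. Insert $x(t)=e^{st}v$ with $\Re s\ge0$. This function need not solve the plant equation. We have $V(x_t)=e^{2t\Re s}V(e^{s\,\cdot}v)$ and $V\ge0$, so $0\le\dot V\le\mathcal D$ at $t=0$. Projection onto $\mathcal G^n$ does not change $q$, and (9) follows.

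Assume (9). It contains the first hypothesis of Lemma 1. With $w=0$ and $\mathcal S(z,0)\le0$, it shows that $a$ has no zero in $\overline{\mathbb C}_+$. Thus $\dot x=-\alpha[x_t]$ is exponentially stable, and $q=\mathcal S(z,0)\le0$ along its solutions. Lemma 1 gives (5) and (7). ∎

Theorem 1 eliminates the kernels and the functional. The next theorem also eliminates the tuning scalars.

**Theorem 2.** *The memoryless convex test reaches the plant (4) if and only if there are a constant $K$ and $W\succ0$ with*

$$\mathcal N_W(\Delta_K)\cap\overline{\mathbb C}_+=\varnothing. \tag{10}$$

*If no such pair exists, the test is infeasible for every padded grid, KSD, tuning and supply rate.*

*Proof.* For any supply rate, (9) with $w=0$ implies (3) for $\Delta_K$, and hence (10).

Conversely, (10) and Proposition 1 give (3) on a padded grid. The term of (9) containing $D_1$ is bounded by $C(1+|s|)|v||w|$, and $|C_Kv+D_2w|\le C(|v|+|w|)$ on $\overline{\mathbb C}_+$. By Young's inequality, (9) holds with $\mathcal S_\gamma$ for large $\gamma$. Apply Theorem 1. ∎

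**Remark 1.** If $A_K$ is constant, (10) is the Lyapunov inequality $WA_K+A_K^\top W\prec0$. If $n=1$, it is stability itself. A gap between (10) and stabilizability therefore needs both a delay and $n\ge2$.

## 5. The Variant Problem: Controllers with Delays

For the delayed problem, define

$$S_W=\ker(B_0^\top W),$$

the $W$-orthogonal complement of the actuated directions.

**Theorem 3.** *Let the input of (4) be undelayed.*

*(a) The delayed convex test reaches the plant if and only if there is $W\succ0$ such that*

$$v^*W\big(sI-A(s)\big)v\ne0\qquad\text{for all }s\in\overline{\mathbb C}_+,\ v\in S_W\setminus\{0\}. \tag{11}$$

*Condition (11) is necessary for every supply rate. If $\dim S_W\le1$, no padding is needed.*

*(b) If the test is feasible for any padded grid, KSD, tuning and supply rate, then a memoryless feedback stabilizes the plant. If moreover $\mathfrak B_0=0$, this feedback can be chosen to satisfy (8) for the same supply rate.*

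*Proof.* For $v\in S_W$ we have $v^*WB_0=0$. Hence (9) with $w=0$ implies (11), whatever $K$ is.

Given $W$, choose real coordinates in which

$$W=I,\qquad S_W=\mathbb R^{n_1}\times\{0\},\qquad\operatorname{im}B_0=\{0\}\times\mathbb R^{n_2}.$$

Partition $A$ accordingly and put $\Delta_{11}=sI-A_{11}$. Condition (11) says that $\mathcal N_I(\Delta_{11})$ avoids $\overline{\mathbb C}_+$. Feedback can add any symbol to the lower block row of $A$ and leaves the upper row unchanged.

(a) Assume (11). Proposition 1 gives $a$ satisfying (3) for $\Delta_{11}$. We may take $a=\Delta_{11}$ if $n_1=1$, and we take $a=s+1$ if $n_1=0$. Choose $K$ so that

$$\Delta_K=\begin{bmatrix}\Delta_{11}&-A_{12}\\0&aI\end{bmatrix}.$$

With $W'=\operatorname{diag}(I,\lambda I)$,

$$\Re[\bar a\,v^*W'\Delta_Kv]\ge c(1+|s|^2)|v_1|^2-C(1+|s|)|v_1||v_2|+\lambda|a|^2|v_2|^2 .$$

Since $|a|^2\ge c(1+|s|^2)$ on $\overline{\mathbb C}_+$, this gives (3) for large $\lambda$. Conclude as in Theorem 2.

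(b) By (11), $\Delta_{11}^{-1}$ exists and is bounded on $\overline{\mathbb C}_+$. Use the memoryless feedback that adds $[0\ \ {-kI}]$ to the lower row of $A$. Uniformly on $\overline{\mathbb C}_+$,

$$H_k=\big((s+k)I-A_{22}\big)^{-1}=O(1/k).$$

The Schur complement $\Delta_{11}-A_{12}H_kA_{21}$ is therefore invertible there for large $k$, which proves stability.

Let $D_{11}$ be the upper block of $D_1$. As $k\to\infty$, the transfer matrix from $w$ to $x$ converges uniformly to $w\mapsto v=(\Delta_{11}^{-1}D_{11}w,0)$. For this $v$, the first term of (9) vanishes. If $\mathfrak B_0=0$, then $C_K=C$, and (9) gives $\mathcal S(Cv+D_2w,w)\ge\varepsilon|w|^2$. So (8) holds for large $k$. ∎

**Remark 2.** The delayed problem is motivated in [1, Section 5.1] by plants that need distributed delays in the controller. By Theorem 3(b), the convex test is infeasible for every such plant, so [1, Algorithm 2] cannot start as written. The high-gain step itself is the familiar one from passification [18].

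**Remark 3.** The tuning suggested in [1, Remark 11] is $a=s+\alpha_1$, and (9) forces $\alpha_1>0$. Then $\Re[\bar a(s+k)]\ge|s|^2+\alpha_1k$ on $\overline{\mathbb C}_+$. By Young's inequality, the memoryless feedback in part (b) satisfies (3) with the same $a$ for large $k$. With this tuning, the two convex tests therefore reach exactly the same plants with undelayed input.

## 6. Examples and Lower Bounds

We use the criterion of Hayes [19] for $s+p+be^{-rs}$. Stability requires $p+b>0$, and it holds for all $r$ if $p=b>0$. If $b>|p|$, it holds exactly when

$$r<R(p,b)=\frac{\arccos(-p/b)}{\sqrt{b^2-p^2}}. \tag{12}$$

The function $R$ is strictly decreasing in $b$.

### 6.1. Exact Delay Margin of the Memoryless Test

**Proposition 2.** *The memoryless bilinear test reaches (1) for every $r<1$. The memoryless convex test reaches it if and only if*

$$r<r_*(k):=\inf_{t>0}\Big(\frac1t+\frac tk\Big)\arctan t,\qquad\text{and}\qquad r_*(k)<\frac\pi{\sqrt k}.$$

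*Proof.* Since $R(-1,g)\uparrow1$ as $g\downarrow1$, the first claim follows from Corollary 1.

For $K=[-g\ \ g']$, the matrix $\Delta_K$ is triangular with diagonal (2). The convex set $\{v^*W\Delta_K(s)v:v^*Wv=1\}$ contains both eigenvalues and hence the segment between them. It equals that segment if $g'=0$ and $W=I$. By Theorem 2, the plant is reached exactly when some $g$ makes $(1-\theta)\delta_1+\theta\delta_2$ stable for all $\theta\in[0,1]$. This means that $g>1$ and

$$r<R_g(\theta):=R\big(\theta k-(1-\theta),\ \theta k+(1-\theta)g\big)\quad\text{on }[0,1],$$

where $R_g(1)=\infty$.

As $g\downarrow1$, the functions $R_g$ increase to a limit $R_1$ with $R_1(0)=1$. All of them are continuous with values in $(0,\infty]$. By compactness, a suitable $g$ exists exactly when $r<\min R_1$.

For $0<\theta<1$, put $t^2=\theta k/(1-\theta)$. At $g=1$, the numerator of (12) is $2\arctan t$ and the denominator is $2t/(1+t^2/k)$. Hence $\min R_1=r_*(k)$. Taking $t=\sqrt k$ gives the upper bound. ∎

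Thus one decoupled stable mode can make the ratio of the convex margin to the true margin arbitrarily small.

### 6.2. Exact Delay Margin and Gain Loss of the Delayed Test

For $\kappa\in\{0,1\}$, consider

$$\dot x_1(t)=x_1(t)+x_2(t-r)-\kappa x_2(t)+w(t),\qquad\dot x_2=u,\qquad z=x_1. \tag{13}$$

**Proposition 3.** *The delayed bilinear test reaches (13) for every $r>0$. For the delayed convex test:*

1. *If $\kappa=1$, it is infeasible for every $r>0$.*
2. *If $\kappa=0$, it reaches the plant exactly when $r<1$. Every gain that it certifies satisfies*
$$\gamma>\frac{2}{3(1-r)}-1,$$
*whereas the bilinear test certifies a gain bounded uniformly in $r\in(0,1]$.*

*Proof.* The predictor [20]

$$\chi=x_1+\int_{-r}^0e^{-(\tau+r)}x_2(t+\tau)\,d\tau$$

satisfies $\dot\chi=\chi+(e^{-r}-\kappa)x_2+w$. The feedback $u=-4\chi/(e^{-r}-\kappa)-3x_2$ gives $\det\Delta_K=(s+1)^2$. For $\kappa=0$, its $\mathcal L^2$ gain is bounded uniformly in $r\in(0,1]$. Corollary 1 proves the claims about the bilinear test.

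Each $S_W$ is spanned by a vector $v=(1,-g)^\top$, and every real $g$ occurs. Since $Wv$ is a positive multiple of $(1,0)^\top$, condition (11) is stability of

$$s-1+g(e^{-rs}-\kappa).$$

If $\kappa=1$, this function equals $-1$ at $s=0$ and has a positive root. If $\kappa=0$, a stabilizing $g$ exists exactly when $r<1$.

In the latter case put $\cos\phi=1/g$. Then (12) gives $r<\phi\cot\phi\le1-\phi^2/3$. Inequality (9) at $s=0$ with $w=g-1$ gives $\gamma(g-1)^2>1/\gamma$. Hence

$$\gamma>\frac1{g-1}=\frac1{1-\cos\phi}-1\ge\frac2{\phi^2}-1>\frac2{3(1-r)}-1.\qquad∎$$

**Remark 4.** The necessity part of Theorem 1 uses only that $V$ is a nonnegative quadratic functional whose derivative obeys the strict bound in (7). Adding integrals of $\dot x$ to the KF, or using sharper integral inequalities, cannot remove these losses while the slack term keeps its form.

### 6.3. The Horizon Cannot Be Bounded

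Theorems 2 and 3 allow the KF to use a longer history than the plant. For the delayed test, the next result shows that this strictly enlarges the reach and that no fixed extension suffices.

**Theorem 4.** *There is a sequence of plants with $n=5$, one undelayed input, pointwise delays $1$ and $2$, and uniformly bounded coefficients such that:*

1. *the delayed convex test reaches every plant in the sequence;*
2. *for each $h$, only finitely many of these plants make the test feasible on a grid of horizon at most $h$, whatever the KSD, tuning and supply rate.*

The proof is in Appendix B.

## 7. Conclusion and Remarks

With unrestricted kernels, tuning and horizon, the convex tests of [1] stabilize exactly the plants described by (10) and (11). The bilinear tests certify every stabilizing controller in their respective classes. The whole gap is therefore due to the proportional blocks of the slack variable, and closing it requires a different convexification or initialization.

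For a prescribed supply rate or a fixed horizon, our exact criterion (9) still contains the scalar multiplier. We have not eliminated it in those cases.

## Appendix A. Proof of Lemma 1

We use the strict Kalman-Yakubovich-Popov (KYP) lemma [21, Theorem 1] in the following form. Let $\dot\eta=F\eta+G\upsilon$ be controllable and let $\Theta(\eta,\upsilon)$ be a real quadratic form. Suppose that $\Theta>0$ at every nonzero complex pair with $\eta=0$, or with $\dot\eta=\mathrm j\omega\eta$ for some real $\omega$. Then some real symmetric $P$ satisfies $2\eta^\top P\dot\eta<\Theta$ at every nonzero real pair. The assumption in [21] that $F$ has no imaginary eigenvalues is removed by a preliminary state feedback.

Let $\mathcal F$ consist of the piecewise polynomials of degree at most $d$, with $d$ chosen below. Obtain $\mathcal G$ by adjoining the prescribed functions on each interval. Regard $\eta$ as the state and the other coordinates of $\zeta$ as inputs. The state $x_0$ is driven by $y$. In the basis $(\tau+r_i)^l$, the moments on $\mathcal I_i$ form a chain of integrators driven by $x_i$, with extra terms involving only $x_{i-1}$. This triangular system is controllable.

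### Part I: Choice of $Q_i$ and $R_i$

Put $N^2=|y|^2+|x_0|^2+|w|^2$ and $q_0=q-\frac\varepsilon2N^2$. If $\dot\eta=\mathrm j\omega\eta$, then $y=\mathrm j\omega x_0$, and we define the deviations

$$u_i=x_i-e^{-\mathrm j\omega r_i}x_0,\qquad\psi=\varphi-e^{\mathrm j\omega\tau}x_0,\qquad\Psi^2=|u|^2+\|\psi\|^2 .$$

If $\eta=0$, put $u_i=x_i$ and $\psi=\varphi$. In both cases $u_0=0$. The first hypothesis and Young's inequality give

$$q_0(\zeta)\ge\tfrac\varepsilon4N^2-C_0\big(|u|^2+|L\psi|^2\big),$$

with $C_0$ independent of $\omega$ and $d$. For $\eta=0$, use the limit of that hypothesis with $v=y/(\mathrm j\omega)$ as $\omega\to\infty$.

Set $\rho=\varepsilon/(8h)$, $\beta=C_0+\rho$, and

$$m(\tau)=\beta(\nu-i+1)+\rho(\tau+h)\quad\text{on }\mathcal I_i.$$

Choose $Q_i,R_i\succ0$ by $Q_i+(\tau+r_i)R_i=m(\tau)I$. The part of $\mathcal D$ without $P$ is then

$$\mathcal D_0=-\beta\sum_{i=1}^\nu\big(|x_i|^2-|x_0|^2\big)-\rho\big(\|\varphi\|^2-h|x_0|^2\big).$$

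Expanding in $u$ and $\psi$ gives

$$q_0-\mathcal D_0\ge\tfrac\varepsilon4N^2+\rho\Psi^2-C_0|L\psi|^2-2|x_0||E|, \tag{A.1}$$

where

$$E=\beta\sum_ie^{\mathrm j\omega r_i}u_i+\rho\int e^{-\mathrm j\omega\tau}\psi .$$

The last term of (A.1) is absent if $\eta=0$.

### Part II: Choice of the Degree

We claim that for every $\theta>0$ there is $d$ such that, in all the above cases,

$$|L\psi|\le\theta\Psi,\qquad|x_0||E|\le\theta N\Psi. \tag{A.2}$$

Approximate the entries of $\widetilde L$ by polynomials in $\mathcal L^2$. For the first bound it then suffices to make $|\int p\psi|/\Psi$ small for finitely many fixed polynomials $p$. Take $d$ at least as large as their degrees. If $\eta=0$, then $\int p\psi=0$ and $x_0=0$, so the claim holds.

For real $\omega$ and piecewise $C^1$ functions $f$, define

$$\Lambda(f)=\int(f'+\mathrm j\omega f)\psi+\sum_i\big[f(-r_i)u_i-f(-r_{i-1})u_{i-1}\big].$$

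The exact exponential satisfies the moment equations in $\dot\eta=\mathrm j\omega\eta$. Subtracting it shows that $\Lambda$ vanishes on $\mathcal F$. Also,

$$|\Lambda(f)|\le C(1+|\omega|)\max_i\|f\|_{C^1(\mathcal I_i)}\,\Psi .$$

For $|\omega|\ge\Omega$, the identity $\Lambda(p)=0$ gives $|\int p\psi|\le C\Psi/\Omega$. Moreover $|x_0|\le N/\Omega$ and $|E|\le C\Psi$. A large $\Omega$, independent of $d$, settles these frequencies.

For $|\omega|\le\Omega$, direct substitution gives

$$E=\Lambda\big(m(\tau)e^{-\mathrm j\omega\tau}\big),\qquad\int p\psi=\Lambda\Big(\int_{-h}^\tau e^{-\mathrm j\omega(\tau-\sigma)}p(\sigma)\,d\sigma\Big).$$

Replace the exponentials in both arguments by Taylor polynomials. This approximates the arguments by piecewise polynomials in $C^1$, uniformly for $|\omega|\le\Omega$. Since $\Lambda$ vanishes on $\mathcal F$, (A.2) follows for large $d$.

For small $\theta$, (A.1) and (A.2) show that $q_0-\mathcal D_0>0$ unless $\zeta=0$. The KYP lemma now gives $P$ with $\mathcal D<q_0$.

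### Part III: Positivity

Let $V_0$ be the functional just constructed. Along the stable equation in the second hypothesis, $\dot V_0\le q\le0$ and $V_0\to0$. Hence $V_0\ge0$ on continuous histories and, by density, on $\mathbb R^n\times\mathcal L^2$.

Add $\frac\varepsilon4(|x(t)|^2+\|x_t\|^2)$ to $V_0$. This increases $\mathcal D$ by

$$\tfrac\varepsilon4\big(2x_0^\top y+|x_0|^2-|x_\nu|^2\big)\le\tfrac\varepsilon2N^2,$$

so $\mathcal D<q$. The form in (5) is the new functional without its $R_i$ terms, which are at most $\rho h\|\varphi\|^2$. It is therefore at least $\frac\varepsilon4|x_0|^2+\frac\varepsilon8\|\varphi\|^2$. ∎

## Appendix B. Proof of Theorem 4

### Part I: Four Cubics

Write $p_i(\sigma)=\sigma^3+c_{2i}\sigma^2+c_{1i}\sigma+c_{0i}$ for

$$\begin{aligned}p_1&=\sigma^3+\sigma^2+4\sigma+3,&p_2&=\sigma^3+5\sigma^2+5\sigma+24,\\ p_3&=\sigma^3+3\sigma^2+3\sigma+8,&p_4&=\sigma^3+7\sigma^2+4\sigma+27.\end{aligned}$$

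Each has $c_1c_2-c_0=1$ and is Hurwitz.

For a convex combination with weights $\theta_i$, put $m=\theta_2+\theta_3$ and $x=\theta_2-\theta_3$. Its coefficients satisfy

$$c_1c_2-c_0=1-m+x^2+3x(\theta_4-\theta_1)\ge1-m+x^2-3|x|(1-m).$$

The last expression is affine in $m\in[|x|,1]$, with endpoint values $(1-2|x|)^2$ and $x^2$. It is therefore nonnegative. Hence, for $0<\mu\le1$, every convex combination of the $p_i-\mu$ is Hurwitz.

We claim that **no nonzero real polynomial $b$ satisfies $\Re(b/p_i)\ge0$ on $\overline{\mathbb C}_+$ for all $i$.**

A rational function with nonnegative real part there grows at most linearly, so such a $b$ would have degree at most $4$. Then

$$\Re[b(-\mathrm j\omega)p_i(\mathrm j\omega)]=q_i(\omega^2),$$

where $q_i$ has degree at most $3$ and is nonnegative on $[0,\infty)$. Now

$$p_1+p_2=(\sigma+3)(2\sigma^2+9),\quad p_2+p_3=(\sigma+4)(2\sigma^2+8),\quad p_3+p_4=(\sigma+5)(2\sigma^2+7).$$

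So $q_2$ has double zeros at $9/2$ and $4$, and $q_3$ has double zeros at $4$ and $7/2$. Both vanish identically. Thus

$$b(-\sigma)p_i(\sigma)+b(\sigma)p_i(-\sigma)=0,\qquad i=2,3.$$

Since $p_i(\sigma)$ and $p_i(-\sigma)$ are coprime, both $p_2$ and $p_3$ divide $b$. They would then share a quadratic factor, necessarily $(p_2-p_3)/2=\sigma^2+\sigma+8$. But $p_3$ leaves the remainder $-7\sigma-8$ on division by this factor. The claim follows.

### Part II: The Plants

Let $\chi(s)=1-e^{-s}$ and $\Phi=s-\chi-\chi^2/2$. Since $\Phi'=\chi^2$, we have $\Phi=s^3U/3$ with $U$ entire and $U(0)=1$.

The function $U$ has no zero in $\overline{\mathbb C}_+$. This is an instance of the root dominance studied in [22], and we verify it directly. We have

$$\Re\Phi(\mathrm j\omega)=-(1-\cos\omega)^2,$$

and $\Phi(\mathrm j\omega)=\mathrm j\omega$ when $\cos\omega=1$. As $\omega$ runs over $(0,\infty)$, the value $\Phi(\mathrm j\omega)$ is thus nonzero and stays in the closed left half-plane, and its argument goes from $3\pi/2$ to $\pi/2$. So $(s+1)^2U/3$, which tends to $1$ at infinity in $\overline{\mathbb C}_+$, has winding number zero. It follows that $|U(s)|\ge c(1+|s|)^{-2}$ on $\overline{\mathbb C}_+$.

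For $0<\lambda,\mu\le1$, define

$$\delta_i(s)=\Phi(s)+\tfrac13\big[\lambda c_{2i}\chi^2+\lambda^2c_{1i}\chi+\lambda^3(c_{0i}-\mu)\big].$$

These are characteristic functions of scalar retarded equations with delays $1$ and $2$ and bounded coefficients. The plant consists of these four equations and $\dot x_5=u$, with any fixed disturbance and output matrices.

Let $\delta$ be a convex combination of the $\delta_i$, and let $p$ be the same combination of the $p_i-\mu$. On $\overline{\mathbb C}_+$ we have $|\chi(s)|\le3|s|/(1+|s|)$. Therefore

$$\frac{3\delta(\lambda\sigma)}{\lambda^3U(\lambda\sigma)}=\sigma^3+O\big((1+|\sigma|)^2\big),\qquad\sigma\in\overline{\mathbb C}_+,$$

uniformly in $\lambda$ and the weights. This excludes zeros outside a fixed disc. On that disc, the left side converges to the Hurwitz polynomial $p$ as $\lambda\to0$, uniformly in the weights.

Hence, for each $\mu$ and all small $\lambda$, every such $\delta$ is stable. This is (11) with $W=I$. Choose $\mu_l\to0$ and correspondingly small $\lambda_l\to0$. Theorem 3(a) proves the first assertion.

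### Part III: The Horizon

Suppose that infinitely many of these plants make the test feasible with horizon at most $h$. For any controller, $\Delta_K(s)$ is block triangular and has the $\delta_i(s)$ among its eigenvalues. Apply (9) with $w=0$ to the eigenvectors. The resulting multipliers satisfy $\Re(a_l/\delta_i)>0$ on $\overline{\mathbb C}_+$. In particular, $a_l>0$ on the positive real axis.

Put

$$b_l(\sigma)=\frac{a_l(\lambda_l\sigma)}{a_l(\lambda_l)},\qquad\hat\delta_i(\sigma)=\frac{3\delta_i(\lambda_l\sigma)}{\lambda_l^3}.$$

Then $\hat\delta_i\to p_i$ locally uniformly, and $|\hat\delta_1|\le C(1+|\sigma|)^3$ on $\overline{\mathbb C}_+$. The function $b_l/\hat\delta_1$ has positive real part, and its value at $1$ is real and bounded in $l$. The Schwarz lemma bounds it by $C|\sigma+1|^2/\Re\sigma$. Thus

$$|b_l(\sigma)|\le C|\sigma+1|^5\qquad\text{for }\Re\sigma\ge1.$$

Because $a_l$ has horizon at most $h$, the function

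$$b_l(\sigma)\,e^{\lambda_lh(\sigma-1)}(\sigma-2)^{-5}$$

is bounded and analytic on $\Re\sigma\le1$. By the Phragmén-Lindelöf principle, it is bounded by its supremum on $\Re\sigma=1$, and hence uniformly in $l$.

Since $\lambda_lh\to0$, a subsequence of $b_l$ converges locally uniformly to an entire function $b$ of polynomial growth. So $b$ is a real polynomial with $b(1)=1$ and $\Re(b/p_i)\ge0$ on $\overline{\mathbb C}_+$ for all $i$. This contradicts Part I. ∎
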